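# HOW MANY STAGES DOES BUDGET ALLOCATION WITH INPUT UNCERTAINTY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-budget selection of the design with the best worst-case mean, among $k$ designs with $m$ scenarios each, when the simulation must be run in $r$ stages. Outputs are independent and normal with known variances $\sigma_{i,j}^2$, and the best design leads by at least $\delta$. We prove that the best guaranteed exponential decay rate of the probability of incorrect selection is $\delta^2/C_r$, within absolute constant factors, where

$$C_r=\sum_i\max_j\sigma_{i,j}^2+\Big(\sum_i\Big(\sum_j\sigma_{i,j}^2\Big)^h\Big)^{1/h},\qquad h=\lceil r/2\rceil .$$

For a common variance, two stages therefore improve the guaranteed rate of equal allocation by only a constant factor. If also $m\ge k$, the additive order $1/(k+m)$ takes on the order of $\log k$ stages. For a common variance and every fixed even $r$, we find the exact leading constant as $k\to\infty$ with $m/k^{1-1/h}\to\infty$.

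## 1 INTRODUCTION

In robust ranking and selection (R&S), each of $k$ designs can be simulated under $m$ input distributions, and the design with the smallest worst-case mean is sought (Fan et al. 2013, 2020). Gao et al. (2016, 2017) extended the optimal computing budget allocation (OCBA) method of Chen et al. (2000) to this problem. Their rule, $OCBA_R$, spends the budget on only $k+m-1$ scenarios: all those of the best design, and the worst one of every other design. For a common variance, the rate of decay of the probability of incorrect selection (PICS) then improves from order $1/(km)$, under equal allocation (EA), to order $1/(k+m)$.

These scenarios are unknown, so implementations estimate them and revise the allocation many times (see also Wan et al. 2024). Li et al. (2025) proved exponential decay of PICS for a procedure that samples $k+m-1$ scenarios per round, with a number of rounds proportional to the budget. The same model is studied as maximin action identification (Garivier et al. 2016). There, Li et al. (2026) gave a fixed-budget procedure with up to $km-1$ phases, and a lower bound based on the critical scenarios. It is also known that adaptive procedures need not attain the rate of the best known-mean allocation (Wu and Zhou 2018, Degenne 2023, Goldberger 2026). None of these results determines how many revisions are needed. This number matters in parallel simulation, where each revision must wait for the preceding batch.

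Limited adaptivity has been studied for ordinary best-arm problems (Agarwal et al. 2017, Tao et al. 2019) and for fixed-confidence exploration (Tuynman and Degenne 2025). Komiyama et al. (2022) bounded fixed-budget rates by a variational problem in which the empirical means may change between batches, and our lower bounds use that idea. Our procedures use exponential weights (Freund and Schapire 1997) and treat noise as a limited supply of false answers, as in searching games with errors (Pelc 2002). Their two kinds of stages resemble the two steps of Li et al. (2025).

In this study, we determine the optimal worst-case rate of $r$-stage procedures, up to absolute constants, for normal outputs, every $k$, $m$ and $r$, and all known variances. To our knowledge, no such characterization was available. Its main feature is that stages count in pairs: one stage finds a scenario that seems to rule a design out, and a second is needed to confirm it.

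Section 2 states the problem. Section 3 proves the lower bound on PICS, and Section 4 gives a matching procedure. Section 5 finds the exact constant for even $r$, a common variance and many scenarios. Section 6 concludes.

## 2 PROBLEM SETTING

Let $k\ge2$ and $m\ge1$. Replications of scenario $j$ of design $i$ are normal with unknown mean $J_{i,j}$ and known variance $\sigma_{i,j}^2>0$, and all replications are independent. For a *configuration* $J=(J_{i,j})$, let

$$V_i=\max_jJ_{i,j},\qquad t=\arg\min_iV_i,\qquad \Delta(J)=\min_{l\ne t}V_l-V_t .$$

At the start of each stage, an *$r$-stage procedure* chooses how many replications each scenario receives in that stage. It may use all earlier outputs and private randomization, so even the stage sizes may depend on the data. It takes at most $T$ replications on every sample path and then selects a design by any rule. A procedure $\pi$ is specified for each $T$, and

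$$R(\pi,J)=\liminf_{T\to\infty}-\frac1T\log PICS,\qquad \Gamma_r(\delta)=\sup_\pi\ \inf_{J:\,\Delta(J)\ge\delta}R(\pi,J),$$

where the supremum is over $r$-stage procedures. Stages $2s-1$ and $2s$ form *phase* $s$. Throughout, $h=\lceil r/2\rceil$ and

$$\kappa_i=\max_j\sigma_{i,j}^2,\quad M_i=\sum_j\sigma_{i,j}^2,\quad K=\sum_i\kappa_i,\quad B=\Big(\sum_iM_i^h\Big)^{1/h},\quad C_r=K+B .$$

As $r$ grows, $C_r$ decreases to $C_\infty=K+\max_iM_i$.

We will use two benchmarks.

- *Known means.* Give each of the $k+m-1$ critical scenarios a share proportional to its variance. Every term in the Bonferroni bound of Gao et al. (2016) then decays at rate at least $\Delta^2/(4C_\infty)$. The rate targeted by $OCBA_R$ is at least this large.
- *Equal allocation.* For a common variance $\sigma^2$, the same bound gives EA a rate of at least $\Delta^2/(4\sigma^2km)$. Equality holds when one design has all means $0$ and each other design has one mean $\Delta$ and the rest $0$.

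## 3 LOWER BOUND

**Theorem 1** For all $r,T\ge1$ and $\delta>0$, every $r$-stage procedure has a configuration $J\in\{0,\delta,2\delta\}^{k\times m}$ with $\Delta(J)=\delta$ and

$$PICS\ge\exp\Big\{-\big(\delta\sqrt{24T/C_r}+2\big)^2\Big\}.$$

Consequently, $\Gamma_r(\delta)\le24\,\delta^2/C_r$.

The proof compares the real experiment with one whose means change between stages. Let $\omega$ be a random element with finitely many values, independent of the procedure's randomization, and let $J(\omega)$ be a configuration. Under a law $Q$, the outputs in stage $u$ are normal with the given variances and with means $\mu^u_{i,j}$. These means may depend on $\omega$, the randomization and the earlier outputs. Let $n^u_{i,j}$ be the numbers of replications in stage $u$, and set

$$D=\sum_{u,i,j}n^u_{i,j}\,\frac{(\mu^u_{i,j}-J_{i,j}(\omega))^2}{2\sigma_{i,j}^2}.$$

**Lemma 1** Let $A$ be the event that $\Delta(J(\omega))=\delta$ and the selection is incorrect for $J(\omega)$. If $Q(A,\,D\le d)\ge p$ with $d,p>0$, then some value of $J(\omega)$ has gap $\delta$ and

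$$PICS\ge\exp\big\{-\big(\sqrt d+\sqrt{\log(2/p)}\big)^2\big\}.$$

*Proof.* Let $P$ be the joint law when the means are $J(\omega)$ in every stage. Then $\log(dQ/dP)=D+G$. Under $Q$, the contribution of each stage to $G$ is conditionally normal with mean zero, and its variance is twice that stage's contribution to $D$. Hence $E_Q\exp(\eta G-\eta^2D)=1$ for every $\eta$.

Take $g=2\sqrt{d\log(2/p)}$ and $\eta=g/(2d)$. Markov's inequality gives $Q(G>g,\,D\le d)\le p/2$. Therefore $P(A)\ge(p/2)e^{-d-g}$, which equals the stated bound. Finally, $P(A)$ is at most the largest PICS among the values of $J(\omega)$ with gap $\delta$. ∎

All our constructions use finitely many configurations, so one of them recurs for infinitely many $T$. If $p$ and $d/T$ do not depend on $T$, Lemma 1 thus yields $\Gamma_r(\delta)\le d/T$.

*Proof of Theorem 1.* We may assume $r=2h$. A design *shows* scenario $j$ if its mean is $2\delta$ at $j$ and $0$ elsewhere. It is *blank* if all its means are $0$. A *reference design* has one mean $\delta$ and the rest $0$, in every stage and configuration.

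**The term $B$.** Let a design with the smallest $M_i$, say design $k$, be the reference design. Put $B'=(\sum_{i<k}M_i^h)^{1/h}\ge B/2$ and $\rho_i=M_i/B'$. For each $i<k$, draw independently

- a lifetime $L_i\in\{0,\dots,h\}$ with $Q(L_i\ge s)=\rho_i^s$ for $s\le h$;
- labels $j_{i,1},\dots,j_{i,h+1}$, each equal to $j$ with probability $\sigma_{i,j}^2/M_i$.

Write $j_i^*=j_{i,L_i+1}$. Under $Q$, design $i$ behaves in phase $s$ as follows:

$$\begin{aligned}&L_i\ge s:&&\text{it shows } j_{i,s}\text{ in stage }2s-1\text{ and is blank in stage }2s;\\ &L_i<s:&&\text{it shows } j_i^*\text{ in both stages.}\end{aligned}\tag{1}$$

In configuration $J^+$, each $i<k$ shows $j_i^*$. Configuration $J^-$ is the same, except that the first design with $L_i=h$, if there is one, is blank. Since $\sum_{i<k}\rho_i^h=1$, such a design exists with probability at least $1-1/e$. In that case $J^+$ and $J^-$ both have gap $\delta$, and their best designs differ. An independent fair coin decides which of them is $J(\omega)$.

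Let $\tilde n^u_{i,j}=n^u_{i,j}/\sigma_{i,j}^2$. For either outcome of the coin, $D\le2\delta^2H$, where

$$H=\sum_i\sum_{s=1}^{L_i}\Big(\tilde n^{2s-1}_{i,j_{i,s}}+\tilde n^{2s-1}_{i,j_i^*}+\tilde n^{2s}_{i,j_i^*}\Big).\tag{2}$$

Fix $i$ and $s$, and condition on $L_i\ge s-1$. In stage $2s-1$, design $i$ shows $j_{i,s}$ whether or not $L_i\ge s$. Hence the allocations of *both* stages of phase $s$ are independent of $L_i$ and of the labels $j_{i,s'}$ with $s'>s$. The allocation of stage $2s-1$ is jointly independent of these variables and $j_{i,s}$.

The event $L_i\ge s$ has conditional probability $\rho_i$, and on it $j_i^*$ is one of the later labels. Averaging $\tilde n^u_{i,j}$ over an independent label gives $\sum_jn^u_{i,j}/M_i$. If $T_{s,i}$ is the number of replications of design $i$ in phase $s$, we obtain

$$E_QH\le2\sum_{s,i}\frac{\rho_i}{M_i}E_QT_{s,i}\le\frac{2T}{B'} .\tag{3}$$

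By Markov's inequality, $2\delta^2H\le16\delta^2T/B$ with probability at least $1/2$. The coin affects neither $H$ nor the selection. Lemma 1 therefore applies with $d=16\delta^2T/B$ and $p=1/16<(1/2-1/e)/2$.

**The term $K$.** Now let a design with the smallest $\kappa_i$ be the reference design. In $J^+$, every other design shows a scenario of largest variance. Under $Q$, the means are $J^+$ throughout. Choose a non-reference design $I$ with probability proportional to $\kappa_I$, and make it blank in $J^-$. A fair coin again chooses between $J^+$ and $J^-$.

If $T_I$ is the number of replications of design $I$, then $D\le2\delta^2T_I/\kappa_I$. This bound has expectation at most $4\delta^2T/K$. Lemma 1 applies with $d=8\delta^2T/K$ and $p=1/4$.

The theorem follows because $\min\{16/B,8/K\}\le24/(B+K)$ and $\log32<4$. ∎

Gao et al. (2016) assume that each design has a unique worst-case scenario. This can be arranged by lowering all but one mean of a blank design in $J(\omega)$ by a small $\eta>0$. The gap is unchanged and $\sqrt D$ changes by $O(\eta\sqrt T)$. Our bounds on $\Gamma_r$ therefore hold under that assumption too.

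## 4 AN ORDER-OPTIMAL PROCEDURE

**Theorem 2** For every $r\ge1$ there is an $r$-stage procedure $\pi$, using the variances but not the gap, such that $R(\pi,J)\ge\Delta(J)^2/(240\,C_r)$ whenever $\Delta(J)>0$. Hence

$$\frac{\delta^2}{240\,C_r}\le\Gamma_r(\delta)\le\frac{24\,\delta^2}{C_r}.$$

To simulate scenario $(i,j)$ *at precision $w$* means to take a fresh batch of $\lceil\tau w\sigma_{i,j}^2\rceil$ replications. The *cost* of this batch is $w\sigma_{i,j}^2$. Our procedures take at most one batch per scenario per stage. If the total cost is at most $\Lambda$ on every path, then $\tau=(T-rkm)/\Lambda$ respects the budget for $T>rkm$. With $\bar J_{i,j}$ denoting the mean of a batch, define the *discrepancy* of a configuration by

$$\mathcal E(J)=\sum_{\text{batches}}w\,(\bar J_{i,j}-J_{i,j})^2 .$$

**Lemma 2** Suppose the total cost is always at most $\Lambda$, and the selection is correct for $J$ whenever $\mathcal E(J)<x$. Then $R(\pi,J)\ge x/(2\Lambda)$.

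*Proof.* Given the past, each term of $\tau\mathcal E(J)$ is at most the square of a standard normal variable. For $0<\eta<1/2$, this gives

$$PICS\le(1-2\eta)^{-rkm/2}e^{-\eta\tau x}.$$

Let $T\to\infty$ and then $\eta\to1/2$. ∎

**Procedure SC (scan and check).** If $h=1$, all designs are finalists and only the final stage is run. Otherwise let $\beta=8B/(h-1)$ and $\lambda=(h-1)/2$. Initially every design is active, with score $c_i=0$. In phases $s=1,\dots,h-1$, do the following, with all sums taken over active designs.

1. *Weights.* Set
$$Z_{s-1}=\sum_iM_i^{h-s+1}e^{-\lambda c_i},\qquad w_{s,i}=\beta M_i^{h-s}e^{-\lambda c_i}/Z_{s-1}.$$
If $s=1$, let $w_i'=\max\{w_{1,i},\kappa_i/M_i\}$ and $v_i=\max\{w_{1,i},1\}$. If $s>1$, let $w_i'=w_{s,i}$ and $v_i=\beta/M_i$.
2. *Scan.* In stage $2s-1$, simulate every scenario of each active design $i$ at precision $w_i'$.
3. *Check.* In stage $2s$, simulate the scenario of $i$ with the largest scan mean at precision $v_i$. Call the new batch mean $Y_i$. Order the active designs by increasing $Y_i$, breaking ties by index, and write $l\prec i$ if $l$ precedes $i$.
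4. *Update.* Let $W_i=\sum_{l\preceq i}w_{s,l}$. If $s=1$, add $W_i$ to $c_i$, and keep $i$ active only if $\sum_{l\prec i}\kappa_l/M_l<1$. If $s>1$, add $\min\{W_i,v_i\}$ to $c_i$.

The *finalists* are the active designs with $c_i<1+\sum_sw_{s,i}$. In the final stage, simulate all their scenarios at precision $1/2$. Select the finalist whose largest batch mean is smallest, or any design if there is no finalist. The procedure has $2h-1\le r$ stages.

Theorem 2 follows from Lemma 2 and the next lemma, which holds for every sequence of outputs.

**Lemma 3** The total cost of SC is at most $30C_r$. If $\mathcal E(J)<\Delta(J)^2/4$, then the best design of $J$ is a finalist and is selected.

*Proof.* **Cost.** For $h=1$ the cost is $B/2$, so let $h\ge2$. In each phase, $\sum_iM_iw_{s,i}=\beta$. Each stage of phase 1 therefore costs at most $K+\beta$.

The designs kept after phase 1 satisfy $\sum_i\kappa_i/M_i\le2$, as is seen by applying the retention rule to the last of them. Each later scan costs $\beta$, and each later check costs at most $2\beta$. All phases together cost at most $2K+24B$.

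To bound the last stage, put $Z_{h-1}=\sum_iM_ie^{-\lambda c_i}$, using the final scores and active set. In each phase,

$$\sum_iw_{s,i}e^{-\lambda W_i}\le\int_0^\infty e^{-\lambda x}\,dx=\frac1\lambda,\qquad e^{-\lambda\beta/M_i}\le\frac{M_i}{e\lambda\beta}.$$

The update multiplies $e^{-\lambda c_i}$ by at most $e^{-\lambda W_i}+e^{-\lambda\beta/M_i}$. Since $\lambda\beta=4B$,

$$Z_s\le\frac{1+1/e}{4B}\,Z_{s-1}.$$

As $Z_0=B^h$, the active designs with $c_i<2$ satisfy

$$\sum M_i\le e^{2\lambda}Z_{h-1}\le B\Big(\frac{e+1}4\Big)^{h-1}\le B .$$

Every other finalist has $\sum_sw_{s,i}>1$, so the $M_i$ of these designs sum to at most $(h-1)\beta=8B$. The last stage costs at most $9B/2$, and the total is at most $2K+28.5B\le30C_r$.

**Correctness.** Consider a phase in which $t$ is active. Note that $v_i\ge w_i'$ for every active $i$.

For an active design $l$, the difference $V_l-Y_l$ is at most the sum of three absolute errors: the scan error of its worst-case scenario, the scan error of its checked scenario, and the check error. If these two scenarios coincide, the check error alone suffices. By the Cauchy–Schwarz inequality, design $l$ contributes at least $w_l'(V_l-Y_l)_+^2/3$ to $\mathcal E(J)$ in this phase.

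Put $x=(Y_t-V_t)_+$ and $U=\sum_{l\prec t}w_l'$. The check of $t$ contributes at least $v_tx^2$, and every $l\prec t$ has $V_l-Y_l\ge\Delta-x$. The phase therefore contributes at least

$$v_tx^2+\frac U3(\Delta-x)_+^2\ \ge\ \frac{\Delta^2}4\min\{v_t,U\}.\tag{4}$$

In phase 1 we have $v_t\ge1$, so (4) forces $U<1$ and $t$ stays active. In every phase, including the first, $c_t$ then increases by at most $w_{s,t}+\min\{v_t,U\}$. Summing (4) gives $c_t<1+\sum_sw_{s,t}$, so $t$ is a finalist.

If another finalist were selected, two batches of the last stage would have absolute errors summing to at least $\Delta$. At precision $1/2$ they would contribute at least $\Delta^2/4$, which is impossible. ∎

For a common variance, $C_r=\sigma^2(k+mk^{1/h})$. Table 1 lists the first cases.

Table 1: Order of $\delta^2/(\sigma^2\Gamma_r)$ for a common variance.

| Stages | 1, 2 | 3, 4 | 5, 6 | $r\to\infty$ |
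|---|---|---|---|---|
| Order | $km$ | $k+mk^{1/2}$ | $k+mk^{1/3}$ | $k+m$ |

For any $a\ge2$, the least $r$ with $C_r\le a\sigma^2(k+m)$ is

$$2\left\lceil\frac{\log k}{\log\big(a+(a-1)k/m\big)}\right\rceil-1 .$$

Three stages thus give the additive order when $k\ge m^2$. When $m\ge k$, on the order of $\log k$ stages are necessary and sufficient.

For arbitrary variances, every $r$-stage procedure has a configuration on which its rate is at most $96\,C_\infty/C_r$ times the rate targeted by $OCBA_R$. Without input uncertainty, that is, for $m=1$, we have $K\le C_r\le2K$, and one stage is already order-optimal. The need for many stages under this criterion is caused by the input uncertainty.

## 5 EXACT CONSTANTS FOR AN EVEN NUMBER OF STAGES

**Theorem 3** Suppose all variances equal $\sigma^2$.

(a) For all $k\ge3$ and $m\ge1$, $\Gamma_2(\delta)\le3\delta^2/(2\sigma^2km)$.

(b) Fix $h\ge1$. If $k\to\infty$ and $m/k^{1-1/h}\to\infty$, then

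$$\Gamma_{2h}(\delta)=(1+o(1))\,\frac{\delta^2}{\sigma^2m}\Big(\frac3{2k}\Big)^{1/h}.$$

For $k\ge3$, a pilot run followed by any reallocation can thus guarantee at most six times the worst-case rate of EA. The factor six is approached as $k,m\to\infty$. The regime in (b) includes $m=k$ for every $h$, and the limit $T\to\infty$ is taken first. The procedure attaining (b) uses $\delta$.

We rescale so that $\delta=1$. The variance only multiplies all costs and divides $D$, so we also write $\sigma=1$. A shown scenario now has mean $1$. Let

$$\rho=\big(3/(2k)\big)^{1/h}.$$

### 5.1 Proof of the Upper Bounds on the Rate

*Part (a).* Under $Q$, each design shows in stage 1 its least-sampled scenario of that stage. Once stage 2 is allocated, let $a$ and $b$ be the designs with the two smallest total sample sizes, $T_a\le T_b$. They are blank in stage 2, and the others continue as before.

Consider the configuration in which one of $a,b$ is blank, the other shows its least-sampled scenario overall, and the remaining designs are as displayed. For either choice of the blank design,

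$$2D\le(T_a+2T_b)/m\le3T/(km),$$

because $T_a+2T_b$ is at most the sum of the three smallest totals. The selection is incorrect for one of these two configurations. Apply Lemma 1 with $J(\omega)$ uniform on $\{0,1\}^{k\times m}$ and $p=2^{-km}$.

*Part (b).* Fix $\varepsilon\in(0,1)$. Use rule (1) for all $k$ designs, with uniform labels $j_{i,1},\dots,j_{i,h+1}$. The lifetimes now lie in $\{0,\dots,h-1\}$, with $Q(L_i\ge s)=\rho^s$ for $s\le h-1$. Let $S=\{i:L_i=h-1\}$, and for $i\in S$ define

$$f_i=n^{2h-1}_{i,j_{i,h}},\qquad g_i=\sum_{u\le2h}n^u_{i,j_{i,h+1}},\qquad F=\sum_{i\in S}(2f_i+g_i).$$

These quantities are determined before the outputs of stage $2h$. We will modify the means of that stage only, which affects no allocation.

Let $T'$ and $T''$ be the numbers of replications before and during phase $h$, and let $H$ be as in (2). The independence argument that proved (3) gives

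$$E_QH\le\frac{2\rho\,E_QT'}m,\qquad E_QF\le\frac{3E_QT''+\rho\,E_QT'}m .$$

The term $\rho\,E_QT'$ arises because, given the allocations of an earlier phase, a design belongs to $S$ with probability at most $\rho$. Hence $E_Q(H+2\rho F/3)\le2\rho(1+\rho)T/m$.

The size $|S|$ is binomial with mean $3/(2\rho)\to\infty$. For large $k$, the inequalities of Markov and Chebyshev show that, with probability at least $\varepsilon/4$,

$$H+\frac{2\rho}3F\le(1+\varepsilon)\frac{2\rho(1+\rho)T}m\quad\text{and}\quad|S|\ge\frac3{2\rho(1+\varepsilon)} .\tag{5}$$

Suppose (5) holds, and put $x=F/|S|$. At least $\varepsilon|S|/(1+\varepsilon)$ designs in $S$ have $2f_i+g_i\le(1+\varepsilon)x$. For large $k$, two of them, $a$ and $b$, have $|f_a-f_b|\le\varepsilon x$. Thus

$$f_a+f_b+\max\{g_a,g_b\}\le(1+2\varepsilon)x .$$

On the event (5), make $a$ and $b$ blank in stage $2h$.

In configuration $J^{a,b}$, design $a$ is blank, $b$ shows $j_{b,h+1}$, and every other $i$ shows $j_i^*$. For both $J^{a,b}$ and $J^{b,a}$,

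$$2D\le H+(1+2\varepsilon)x\le(1+2\varepsilon)^3\,2\rho(1+\rho)T/m .$$

The selection is incorrect for one of them. Let $\omega$ also contain an independent uniform ordered pair of distinct designs, which indexes $J(\omega)$. Lemma 1 applies with $p=\varepsilon/(4k^2)$ and gives $\Gamma_{2h}\le(1+2\varepsilon)^3(1+\rho)\rho/m$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

### 5.2 Proof of Attainability

We need a sharper form of the integral bound used in Lemma 3.

**Lemma 4** Let $w_i>0$ and $\theta_i\ge0$ for $i$ in a finite set, and put

$$\phi_i=\sum_lw_l\big[(1+\theta_l)^2+(1+\theta_l-\theta_i)_+^2\big].\tag{6}$$

Then $\sum_iw_ie^{-h\phi_i}\le1/(2eh)$.

*Proof.* Assume the set is nonempty. Let $z=h\sum_lw_l$, $p_i=w_i/\sum_lw_l$ and $\psi=\sum_lp_l(1+\theta_l)^2\ge1$. Since $\theta_l\ge0$, it suffices to prove

$$z\sum_ip_i\exp\big\{-z\big[\psi+(1-\theta_i)_+^2\big]\big\}\le\frac1{2e}.$$

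The left side decreases in $z$ for $z\ge1$, so we may assume $z\le1$. For $\theta\ge0$ we have $(1-\theta)_+^2\ge1-2\log(1+\theta)$. By Jensen's inequality and $\psi\le e^{\psi-1}$, the left side is at most

$$ze^{-z(\psi+1)}\sum_ip_i(1+\theta_i)^{2z}\le ze^{-z(\psi+1)}\psi^z\le ze^{-2z}\le\frac1{2e}.\qquad∎$$

**The procedure.** Fix an integer $N\ge4$, and set

$$\varepsilon=\frac1N,\quad\gamma=1-3\varepsilon,\quad\zeta=(1-\varepsilon)\gamma^2,\quad q_s=\frac{e^{s-1}\rho^{h-s}}{3h},\quad\nu_s=\Big\lceil\frac{e^hN^2}{q_s}\Big\rceil+1 .$$

Take $k$ and $m$ large enough that $m\ge N$ and $\sum_{s<h}q_s\le\varepsilon$. Initially all designs are active, with $c_i=0$. In phases $s=1,\dots,h$, do the following.

1. In stage $2s-1$, simulate all scenarios of each active design at precision $w_{s,i}=q_se^{-hc_i}$. Let $X_i$ be its largest batch mean.
2. Remove the $\nu_s$ active designs with the smallest $X_i$, or all active designs if there are fewer. Let $y$ be the largest $X_i$ removed. On the removed group, run a separate copy of SC in stages $2s,\dots,2h$, with all simulation precisions multiplied by $4N^2$.
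3. In stage $2s$, for each remaining active design, simulate the $N$ scenarios with the largest scan means at precision $N^2$. Let $Y_i$ be $\varepsilon$ plus the largest of these new means. Set $\theta_i=(y-Y_i)/\gamma-1$, and drop the designs with $\theta_i<0$.
4. If $s<h$, compute (6) over the remaining active designs, with weights $w_{s,i}$. Add $\phi_i$ to $c_i$, and drop the designs with $c_i>1$.

At the end, call a configuration $J$ *plausible* if $\Delta(J)\ge1$ and $\mathcal E(J)<\zeta(1-\varepsilon)$. Select the best design of a plausible configuration if there is one, and any design otherwise.

**Cost.** We have $\sum_iw_{1,i}=kq_1=1/(2h\rho)$. By Lemma 4,

$$\sum_iw_{s+1,i}\le\frac e\rho\sum_iw_{s,i}e^{-h\phi_i}\le\frac1{2h\rho}.$$

The scans in Step 1 therefore cost at most $m/(2\rho)$ in total.

With $h$ and $N$ fixed, Step 3 costs $O(k)$. Also $\nu_s=O(k^{(h-s)/h})$, so by Lemma 3 the copy of SC started in phase $s$ costs

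$$O\big(k+mk^{(h-s)/(h(h-s+1))}\big)=o(mk^{1/h}).$$

The total cost is at most $(1+o(1))\,m/(2\rho)$.

**Consequences of plausibility.** Let $J$ be plausible, with best design $t$. Consider any phase in which some design reaches Step 3.

The removed group contains at least $\nu_s-1$ non-best designs, each scanned at precision at least $q_se^{-h}$. Their worst-case scenarios contribute at least $N^2(V_t+1-y)_+^2$ to $\mathcal E(J)<1$. Hence

$$y\ge V_t+1-\varepsilon .\tag{7}$$

Every batch in Step 3 has error less than $\varepsilon$. For each design $i$ in that step, all checked scenarios therefore have means at most $Y_i$, and

$$Y_i\le V_i+2\varepsilon .\tag{8}$$

The scenario with the largest scan mean has scan error at least $(y-Y_i)_+$. If $V_i>Y_i$, the worst-case scenario is unchecked. Its scan mean $x$ is then no larger than those of the other $N-1$ checked scenarios. The squared scan errors of these $N$ scenarios sum to at least

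$$(V_i-x)_+^2+(N-1)(x-Y_i)_+^2\ge(1-\varepsilon)(V_i-Y_i)^2 .$$

So the scan of design $i$ contributes to $\mathcal E(J)$ at least

$$(1-\varepsilon)\,w_{s,i}\big[(y-Y_i)_+^2+(V_i-Y_i)_+^2\big].\tag{9}$$

Suppose $t$ reaches Step 3. By (7) and (8), $\theta_t\ge0$, and $V_l\ge Y_t+\gamma$ for all $l\ne t$. For $s<h$, (9) shows that the scans of phase $s$ contribute at least $\zeta(\phi_t-w_{s,t})$. After each update, the scans so far have thus contributed at least $\zeta(c_t-\varepsilon)$. Plausibility gives $c_t<1$, so $t$ is never dropped.

One of the following therefore holds.

(i) Design $t$ enters a copy of SC. By Lemma 3 it is a finalist there; this is immediate if the group has one member. The last stage estimates all its means at precision $2N^2$. Its worst-case mean consequently differs by at most $2\varepsilon$ between any two plausible configurations.

(ii) Design $t$ reaches Step 3 of phase $h$, with $\theta_t\ge0$. Since $e^{x-1}\ge x$,

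$$3w_{h,t}=e^{h(1-c_t)-1}/h\ge1-c_t .$$

The earlier scans contributed at least $\zeta(c_t-\varepsilon)$, so

$$\text{the scans of phase }h\text{ contribute less than }3\zeta w_{h,t}\text{ to }\mathcal E(J).\tag{10}$$

**All plausible configurations have the same best design.** Suppose $J$ and $J'$ are plausible, with best designs $a\ne b$ and worst-case means $V_i$ and $V_i'$. Below, $y$, $Y_i$ and $\theta_i$ refer to phase $h$.

If both are of type (i), then $2\le(V_b-V_a)+(V_a'-V_b')\le4\varepsilon$, which is false.

If $J$ is of type (i) and $J'$ of type (ii), then (7) for $J$ and (8) for $J'$ give

$$y\ge V_a+1-\varepsilon\ge V_a'+1-3\varepsilon\ge V_b'+2-3\varepsilon\ge Y_b+2\gamma .$$

By (9), the last scan of $b$ contributes at least $4\zeta w_{h,b}$ to $\mathcal E(J')$, contradicting (10). The reverse case is symmetric.

If both are of type (ii), assume by symmetry that $w_{h,a}\le w_{h,b}$. By (9) and $V_b\ge Y_a+\gamma$, the last scans of $a$ and $b$ contribute to $\mathcal E(J)$ at least

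$$\zeta w_{h,a}\big[(1+\theta_a)^2+(1+\theta_b)^2+(1+\theta_b-\theta_a)_+^2\big]\ge\zeta w_{h,a}\big[(1+\theta_a)^2+1+(1-\theta_a)_+^2\big]\ge3\zeta w_{h,a}.$$

This again contradicts (10).

The selection is therefore correct whenever the true configuration is plausible. Lemma 2 gives $\Gamma_{2h}\ge(1-o(1))\,\zeta(1-\varepsilon)\rho/m$. Letting $N\to\infty$ completes the proof of Theorem 3. ∎

## 6 CONCLUSIONS

Concentrating the budget on $k+m-1$ scenarios requires enough stages to find and confirm them. For independent normal outputs with known variances, $r$ stages can guarantee a rate of order $\delta^2/C_r$ and no more. For a common variance, even $r$, and the regime of Theorem 3, the leading constant is also determined.

The constants in Theorem 2 have not been optimized, and the guarantees for our procedures concern large budgets. The exact constant for odd $r\ge3$ remains open, as do the effects of unknown variances and common random numbers.

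## REFERENCES

Agarwal, A., S. Agarwal, S. Assadi, and S. Khanna. 2017. "Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons". In *Conference on Learning Theory*.

Chen, C. H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10:251–270.

Degenne, R. 2023. "On the existence of a complexity in fixed budget bandit identification". In *Conference on Learning Theory*.

Fan, W., L. J. Hong, and X. Zhang. 2013. "Robust selection of the best". In *Proceedings of the 2013 Winter Simulation Conference*, 868–876.

Fan, W., L. J. Hong, and X. Zhang. 2020. "Distributionally robust selection of the best". *Management Science* 66:190–208.

Freund, Y., and R. E. Schapire. 1997. "A decision-theoretic generalization of on-line learning and an application to boosting". *Journal of Computer and System Sciences* 55:119–139.

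Gao, S., H. Xiao, E. Zhou, and W. Chen. 2016. "Optimal computing budget allocation with input uncertainty". In *Proceedings of the 2016 Winter Simulation Conference*.

Gao, S., H. Xiao, E. Zhou, and W. Chen. 2017. "Robust ranking and selection with optimal computing budget allocation". *Automatica* 81:30–36.

Garivier, A., E. Kaufmann, and W. M. Koolen. 2016. "Maximin action identification: a new bandit framework for games". In *Conference on Learning Theory*.

Goldberger, M. 2026. "Fundamental limitations of fixed-budget best-arm identification". arXiv:2607.11635.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. "Minimax optimal algorithms for fixed-budget best arm identification". arXiv:2206.04646.

Li, Y., T. Nguyen, and K.-S. Jun. 2026. "ε-good action identification in fixed-budget Monte Carlo tree search". arXiv:2605.11324.

Li, Z., Y. Wan, and L. J. Hong. 2025. "Sequential additivity in distributionally robust ranking and selection". arXiv:2509.06147.

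Pelc, A. 2002. "Searching games with errors—fifty years of coping with liars". *Theoretical Computer Science* 270:71–109.

Tao, C., Q. Zhang, and Y. Zhou. 2019. "Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits". In *IEEE Symposium on Foundations of Computer Science*.

Tuynman, A., and R. Degenne. 2025. "The batch complexity of bandit pure exploration". arXiv:2502.01425.

Wan, Y., Z. Li, and L. J. Hong. 2024. "New additive OCBA procedures for robust ranking and selection". arXiv:2412.06020.

Wu, D., and E. Zhou. 2018. "Analyzing and provably improving fixed budget ranking and selection algorithms". arXiv:1811.12183.
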